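# A Sequential Particle Algorithm Whose Level Can Be Raised Without Restarting

Claude

*Autonomous unpublished manuscript*

**Summary.** The sequential particle algorithm of Le Gland and Oudjane simulates each generation until its total weight reaches a level $H$, chosen before the run. We show that the runs at all levels can be read off a single forest of independent Poisson trees, each run having exactly the law of the original algorithm. For a fixed horizon $n$, and under the usual positivity assumption, the runs at levels $1,\dots,H$ together take almost surely only $O(\sqrt{H\log\log H})$ more simulations than the last one alone. The excess has an explicit Brownian limit, and a strong invariance principle allows the level to be chosen during the simulation. For mixing models, and from an initial level of order $n^2\log n$, the expected relative excess is $O(n\sqrt{\log H/H})$. With binary selection functions, this is optimal up to the logarithm among co-adapted couplings that reuse a particle only together with its parent. If a suitable minorization of the transition kernels can also be simulated, then $n$ enters only through its logarithm.

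## 1 Introduction

Let $\{X_k,\ k=0,\dots,n\}$ be a Markov chain with initial distribution $\eta_0$ and transition kernels $Q_k$, and let $g_0,\dots,g_n$ be bounded nonnegative selection functions, which may vanish. The associated Feynman–Kac flows are

$$\langle\gamma_n,\phi\rangle=\mathbb E\Big[\phi(X_n)\prod_{k=0}^n g_k(X_k)\Big]\qquad\text{and}\qquad\langle\mu_n,\phi\rangle=\frac{\langle\gamma_n,\phi\rangle}{\langle\gamma_n,1\rangle}\ .$$

The algorithm studied by Le Gland and Oudjane [14] approximates these flows with a particle system that cannot die out. It chooses the size of each generation sequentially, but its level $H$ is fixed beforehand. The same is true of its unbiased and truncated versions [1, 9, 19].

Suppose that a run turns out to be too inaccurate. *Can it be turned into a run at a higher level, with exactly the right law, without losing the work already done?* The difficulty is that new particles in one generation change the distribution from which all later generations should have been drawn. The existing remedies, developed for other particle algorithms, give up either the work or the law:

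- Restarting with twice as many particles, as in [15, Section 6.2], discards at least a third of the simulations and provides only a geometric sequence of sizes.
- Pooling independent runs [20] discards nothing, but the pooled system does not have exactly the law of one larger run.
- Sequentially interacting Markov chain methods [4] can be continued indefinitely, but have different fluctuations. In [3], the variance contributed $l$ generations earlier carries a factor $\binom{2l}{l}$.
- The particle cascade [18] can also be continued indefinitely, but uses a different branching rule.

We show that, for a fixed horizon, the law can be kept exactly while only a vanishing fraction of the work is lost, even if the level passes through every integer. We know of no earlier construction with both properties. The construction also covers the usual bootstrap filter with positive weights.

Several ingredients are borrowed. Sampling by a race of Poisson clocks is standard [16], and keeping the same random numbers across samples is classical in survey sampling [17]. Poisson trees appear as particle filters in their own right in [5], and a branching filter is coupled with independent trees in [11]. Our linearization follows Bahadur's treatment of sample quantiles [2].

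The paper is organized as follows. Section 2 recalls the sequential algorithm. Section 3 gives the construction and its exactness (Theorem 1), a strong invariance principle (Theorem 2) and the computational effort (Theorem 3). Section 4 treats long horizons, with nonasymptotic upper bounds (Theorem 4) and a lower bound (Theorem 5). Proofs are given in Sections 5 to 7, and two concentration lemmas are proved in Appendices A and B.

## 2 Sequential Particle Algorithm

Normalize the selection functions so that $\sup g_k=1$, and set

$$\eta_k=\mu_{k-1}Q_k\ ,\qquad p_k=\langle\eta_k,g_k\rangle\ ,\qquad\rho_k=1/p_k\ ,\qquad\widehat g_k=Q_kg_k\ ,\qquad A_k=\{g_k>0\}\ .$$

Let $R_k(x,dx')=Q_k(x,dx')g_k(x')$ and $R_{j:k}=R_j\cdots R_k$, an empty product being the identity. The following positivity assumption is in force throughout. As in [14], it ensures that the algorithm terminates.

**(A)** $p_0>0$, and $\widehat g_k>0$ on $A_{k-1}$ for $k=1,\dots,n$.

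Fix an integer level $H\ge1$. The particles of generation $0$ are drawn independently from $\eta_0$. Each particle of generation $k\ge1$ independently picks a parent in generation $k-1$, with probability proportional to its weight $g_{k-1}$, and moves from it according to $Q_k$. Generation $k$ is closed as soon as its total weight $D_k^H$ reaches $H$, so that

$$H\le D_k^H<H+1\ .\tag{1}$$

Let $N_k^H$ be its size and $\eta_k^H$ its empirical distribution. The approximations are

$$\langle\mu_k^H,\phi\rangle=\frac{\langle\eta_k^H,g_k\phi\rangle}{\langle\eta_k^H,g_k\rangle}\qquad\text{and}\qquad\langle\gamma_n^H,1\rangle=\prod_{k=0}^n\langle\eta_k^H,g_k\rangle\ .$$

A *run* is the record of all the particles, with their states and parents. A *simulation* is one draw from $\eta_0$ or from some $Q_k(x,\cdot)$.

By [14, Theorem 4], the relative error of $\langle\gamma_n^H,1\rangle$ and the error of $\langle\mu_n^H,\phi\rangle$ are asymptotically normal at rate $\sqrt H$. The respective variances are

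$$V_n=\sum_{k=0}^np_k\,\frac{\operatorname{var}(g_kR_{k+1:n}1,\eta_k)}{\langle\eta_k,g_kR_{k+1:n}1\rangle^2}\qquad\text{and}\qquad v_n(\phi)=\sum_{k=0}^np_k\,\frac{\langle\eta_k,|g_kR_{k+1:n}\bar\phi|^2\rangle}{\langle\eta_k,g_kR_{k+1:n}1\rangle^2}\ ,$$

where $\bar\phi=\phi-\langle\mu_n,\phi\rangle$.

*Example 1 (Binary selection).* If $g_k=1_{A_k}$, then each generation has exactly $H$ *survivors*, that is, particles in $A_k$. Given the past, the pairs (parent, survivor) are i.i.d. The parent is a previous survivor chosen with probability proportional to $\widehat g_k$. Given its state $x$, the new survivor has distribution $R_k(x,\cdot)/\widehat g_k(x)$.

## 3 All Levels at Once

Consider the following random forest, which does not depend on $H$. Each particle $v$ has a state $\xi_v$ and a *date* $s_v>0$.

- The particles of generation $0$, or *roots*, are the children of a *source*. Their dates form a Poisson process with rate $1$, and their states are i.i.d. with distribution $\eta_0$.
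- Given the $\sigma$-algebra $\mathcal F_{k-1}$ generated by generations $0,\dots,k-1$, the particles $v$ of generation $k-1$ have children independently. The dates of the children of $v$ form a Poisson process on $(0,\infty)$ with rate $g_{k-1}(\xi_v)$. Their states are i.i.d. with distribution $Q_k(\xi_v,\cdot)$.

Every clock starts from zero, whatever the date of the parent.

For a level $H$, let $I_{-1}^H$ consist of the source. To obtain $I_k^H$, list the children of the members of $I_{k-1}^H$ by increasing date, and stop as soon as their total weight reaches $H$. Let $S_k^H$ be the date of the last particle listed.

**Theorem 1.** *Under (A), for every $n$ and every $H$, the lists $I_0^H,\dots,I_n^H$ have exactly the law of a run of the sequential algorithm at level $H$.*

*Proof.* This is clear for generation $0$. For $k\ge1$, the set $I_{k-1}^H$ is finite and $\mathcal F_{k-1}$-measurable. Given $\mathcal F_{k-1}$, the superposition of the clocks of its members is a Poisson process with rate $D_{k-1}^H$. Its marks (parent $v$, state $x$) are i.i.d. with distribution $g_{k-1}(\xi_v)Q_k(\xi_v,dx)/D_{k-1}^H$. These are the draws prescribed by the algorithm, and the stopping rule is the same. □

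From now on, the notation of Section 2 refers to these runs. The state of a particle is simulated when it first enters a run, and is then stored. To produce the runs at levels $1,\dots,H$, generation $k$ therefore needs $N_k^H+W_k^H$ simulations, where

$$W_k^H=\Big|\bigcup_{h=1}^HI_k^h\Big|-N_k^H$$

is the *waste*. For a continuous path $B$, put

$$\mathcal J_H(B)=\int_0^H\sup_{x\le y\le H}\Big(\frac{B(y)}y-\frac{B(H)}H\Big)\,dx\ .$$

**Theorem 2.** *Assume (A), and fix $n$ and a bounded measurable function $\phi$. On an extension of the probability space, there is a Brownian motion $(B^\gamma,B^\mu,B_1,\dots,B_n)$, with correlated coordinates, such that almost surely as $H\uparrow\infty$*

$$H\Big[\frac{\langle\gamma_n^H,1\rangle}{\langle\gamma_n,1\rangle}-1\Big]=B^\gamma(H)+O(H^{1/4}\log H)\ ,\tag{2}$$

$$H\,\langle\mu_n^H-\mu_n,\phi\rangle=B^\mu(H)+O(H^{1/4}\log H)\ ,\tag{3}$$

$$W_k^H=\rho_k\sum_{j=1}^k\mathcal J_H(B_j)+O(H^{3/8}\log^2H)\ ,\qquad k=0,\dots,n\ .\tag{4}$$

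*At time $1$, the variances of $B^\gamma$, $B^\mu$ and $B_j$ are $V_n$, $v_n(\phi)$ and $\sigma_j^2=\langle\mu_j,g_j\rangle+\rho_j^2\,v_{j-1}(\widehat g_j)$.*

In view of Theorem 1, this contains the central limit theorem of [14]. The effort of one run is $\sum_kN_k^H\sim H\sum_k\rho_k$, and the next result shows that the waste is negligible in comparison.

**Theorem 3.** *Assume (A) and fix $n$.*

*(i) Almost surely, $\sum_kW_k^H=O(\sqrt{H\log\log H})$.*

*(ii) $H^{-1/2}\sum_kW_k^H$ converges in distribution, jointly with the normalized errors. Its limit is independent of theirs, and has mean*

$$\sqrt{\pi/2}\ \sum_{k=1}^n\rho_k\,(\sigma_1+\dots+\sigma_k)\ .$$

*(iii) Almost surely, the runs at levels $H$ and $H+1$ differ by $O(\log H)$ particles.*

*Example 2 (Binary selection).* If $p_0=p$ and $Q_k(x,A_k)=p$ for all $k$ and all $x\in A_{k-1}$, then $\sigma_j=1$. The mean in (ii) corresponds to a relative waste of $\frac n2\sqrt{\pi/(2H)}$. For $n=10$ and $H=10^4$, this asymptotic formula gives about $6\%$, for ten thousand exact runs instead of one.

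*Remark 1.* The level can be raised without scanning the run. In each generation, keep the included particles in a balanced tree of partial weights, ordered by date. Keep the next child of each parent in a priority queue. After updating the set of parents, and removing the children of those that left, include the earliest pending child as long as the weight preceding it is below $H$. Then remove the surplus from the end. Each particle that enters or leaves costs a number of operations logarithmic in the size of the run. The whole genealogy has to be stored.

*Remark 2.* Suppose that the $g_k$ are positive. Consider the binary model in which a particle at $x$ moves according to $Q_k$ with probability $g_{k-1}(x)$, and is killed otherwise. By Example 1, its survivors at level $N$ form the nonsequential (bootstrap) system with $N$ particles and multinomial resampling. For fixed $n$, exact bootstrap filters of all sizes $1,\dots,N$ are thus obtained with $(n+1)N+O(\sqrt{N\log\log N})$ simulations, almost surely.

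The level can now be selected by a rule of Chow–Robbins type [7]. For $i\in I_0^H$, let $Y_i^H$ be the sum of $g_k(\xi_v)-\langle\eta_k^H,g_k\rangle$ over all $k$ and all $v\in I_k^H$ in the tree with root $i$. As in [6, 15], the variance is estimated by grouping particles by root:

$$\widehat V^H=\frac1H\sum_{i\in I_0^H}|Y_i^H|^2\ ,\qquad H_\varepsilon=\inf\{H\ge1/\varepsilon\,:\,\varepsilon^2H\ge z^2\,\widehat V^H\}\ .$$

Here $z$ is the standard normal quantile of order $1-\delta/2$, with $0<\delta<1$.

**Corollary 1.** *Assume (A), fix $n$ and suppose that $V_n>0$. As $\varepsilon\downarrow0$,*

$$\mathbb P\Big[\,\Big|\frac{\langle\gamma_n^{H_\varepsilon},1\rangle}{\langle\gamma_n,1\rangle}-1\Big|\le\varepsilon\Big]\longrightarrow1-\delta\ .$$

*The total number of simulations, over all the levels visited, is almost surely equivalent to $\varepsilon^{-2}z^2V_n\sum_k\rho_k$. This is the effort of a single run tuned with prior knowledge of $V_n$.*

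## 4 Long Horizons

To follow the dependence on $n$, we use the mixing condition of [13] in the following form. It puts no lower bound on the $p_k$.

**(M)** For some $\kappa\ge1$, $R_k(x,\cdot)\le\kappa\,R_k(x',\cdot)$ for all $k=1,\dots,n$ and all $x,x'\in A_{k-1}$.

So far the kernels have been used only as black boxes. More can be done when a minorization is explicit.

**(R)** For $k\ge1$ and $x\in A_{k-1}$, $Q_k(x,\cdot)=\alpha_k\lambda_k+(1-\alpha_k)Q_k'(x,\cdot)$, where $\alpha_k$ is known and both $\lambda_k$ and $Q_k'$ can be simulated. Moreover $\alpha_k\langle\lambda_k,g_k\rangle\ge\beta p_k$ for some $\beta>0$.

Under (R), define the *split forest* as follows. Particles of generation $k-1$ have children at rate $(1-\alpha_k)g_{k-1}$, with kernel $Q_k'$. Each generation $k\ge1$ also has its own source, with rate $\alpha_k$ and states drawn from $\lambda_k$. At level $H$, a child of this source with date $s$ is listed as if its date were $s/D_{k-1}^H$. It is assigned a parent in $I_{k-1}^H$ with probability proportional to $g_{k-1}$, afresh at each level.

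The superposed marked process has the same intensity as in the proof of Theorem 1. Hence, at each level, the joint law of the run and of the dates $S_k^H$ is unchanged.

Let $W_k^{H_0,H}$ be the waste when only the levels $H_0,\dots,H$ are visited.

**Theorem 4.** *Assume (A) and (M).*

*(i) There are constants $K,C$, depending only on $\kappa$, such that for $H\ge H_0\ge K(n+1)^2\log(n+2)$ and $k\le n$,*

$$\mathbb E[W_k^{H_0,H}]\le C\,(k+1)\sqrt{\frac{\log H}H}\ \mathbb E[N_k^H]\ .$$

*(ii) Assume also (R), and use the split forest. There are constants $K,C$, depending only on $\kappa$ and $\beta$, such that for $H\ge H_0\ge K\log(n+2)$ and $k\le n$,*

$$\mathbb E[W_k^{H_0,H}]\le C\sqrt{\frac{\log((n+2)H)}H}\ \mathbb E[N_k^H]\ .$$

The factor $k$ in (i) is shared by a large class of constructions. A *co-adapted coupling* of the levels $H$ and $2H$ consists of two runs, a filtration $\{\mathcal G_k\}$ with $\mathcal G_{-1}$ trivial, and a partial one-to-one matching of their particles in each generation, such that

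(a) generation $k$ of both runs, and its matching, are $\mathcal G_k$-measurable;

(b) given $\mathcal G_{k-1}$, generation $k$ of each run has the law prescribed by the algorithm;

(c) matched particles have the same state and, if $k\ge1$, matched parents.

Matched particles represent reused simulations. Condition (c) says that an output of the simulator is reused only as a child of the particle on which it was called. The forest of Section 3 gives such a coupling, with $\mathcal G_k=\mathcal F_k$.

**Theorem 5.** *Assume (A) and (M), with binary selection functions. Let $U_k$ be the number of unmatched survivors in generation $k$ of the run at level $H$. There are constants $K,c,C>0$, depending only on $\kappa$, such that for $H\ge K$ and $1\le k\le n$, every co-adapted coupling satisfies*

$$\mathbb E[U_k]\ge c\,\min(H,k\sqrt H)\ ,$$

*while the forest of Section 3 satisfies $\mathbb E[U_k]\le C\min(H,k\sqrt H)$.*

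Within this class, the level can therefore be doubled while keeping almost all the final survivors if and only if $n=o(\sqrt H)$.

By Wald's identity, the unmatched survivors of generation $k<n$ have on average at least $\rho_{k+1}\mathbb E[U_k]/\kappa$ children, all unmatched. So for binary selection, Theorem 4(i) is optimal in this class up to the factor $\sqrt{\log H}$, from generation $2$ onwards.

*Remark 3.* Condition (b) is used in an essential way. We do not know the optimal waste among couplings that are not co-adapted, for instance those that inspect the descendants of a particle before deciding to keep it.

## 5 Proof of Theorems 2 and 3

In this section $n$ and the model are fixed. Estimates $O(\cdot)$ hold almost surely, with possibly random constants. We write $r_H=H^{1/4}\log(H+1)$, and $|\cdot|$ for the maximum norm.

To a particle $v$ of generation $k$, with ancestral line $v_0,\dots,v_k=v$, attach the coordinates $u(v)=(p_0s_{v_0},\dots,p_ks_{v_k})$. Since $\gamma_{k-1}Q_k=p_0\cdots p_{k-1}\,\eta_k$, Campbell's formula [12] gives

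$$\mathbb E\sum_vF(u(v))\,f(\xi_v)=\rho_k\,\langle\eta_k,f\rangle\int F(u)\,du\ ,\tag{5}$$

where the sum is over generation $k$ of the forest.

For $t=(t_0,\dots,t_n)$, let $Z_k^H(t,f)$ be the sum of $f(\xi_v)$ over the particles of generation $k$ whose coordinates lie in the box

$$[0,Ht_0]\times[0,t_1]\times\dots\times[0,t_k]\ .$$

Put $\Pi_k(t)=t_0\cdots t_k$. By (5), the centered version of this sum is

$$\widetilde Z_k^H(t,f)=Z_k^H(t,f)-H\,\Pi_k(t)\,\rho_k\langle\eta_k,f\rangle\ .$$

The set $I_k^H$ is exactly the content of the box associated with

$$T^H=(p_0S_0^H/H,\ p_1S_1^H,\dots,p_nS_n^H)\ .$$

Thus all the interaction is carried by $T^H$, which solves $n+1$ monotone estimating equations in independent trees. Let $\mathbf 1=(1,\dots,1)$ and $L_k(H,f)=\widetilde Z_k^H(\mathbf 1,f)$. As a function of $H$, any finite family of these variables is a centered random walk with moments of all orders.

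**Lemma 1.** *For any bounded measurable $f$, uniformly over $t,t'\in[0,2]^{n+1}$,*

$$\widetilde Z_k^H(t,f)-\widetilde Z_k^H(t',f)=O\big(\sqrt{H\,|t-t'|\log H}+\log H\big)\ .$$

*In particular, taking $t'=0$, $\widetilde Z_k^H(t,f)=O(\sqrt{H\log H})$ uniformly in $t$.*

The proof is given in Appendix A.

*Proof of Theorem 2.* ► **Thresholds.** Suppose that $T_j^H\to1$ for all $j<k$. Since $\rho_k\langle\eta_k,g_k\rangle=1$, Lemma 1 shows that $H^{-1}Z_k^H((T_0^H,\dots,T_{k-1}^H,t_k),g_k)$ converges to $t_k$, uniformly on $[0,2]$. Hence $T_k^H\to1$, and by induction $T^H\to\mathbf 1$. Now

$$D_k^H=H\,\Pi_k(T^H)+\widetilde Z_k^H(T^H,g_k)\ .\tag{6}$$

By (1) and Lemma 1, $\Pi_k(T^H)=1+O(\sqrt{\log H/H})$ for all $k$, and therefore

$$|T^H-\mathbf 1|=O(\sqrt{\log H/H})\ .\tag{7}$$

A second application of Lemma 1 gives

$$\widetilde Z_k^H(T^H,f)=L_k(H,f)+O(r_H)\ .\tag{8}$$

Insert (8) into (6), and use $T_j^H=\Pi_j(T^H)/\Pi_{j-1}(T^H)$. For $j\ge1$ this yields

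$$H\,(T_j^H-1)=L_{j-1}(H,g_{j-1})-L_j(H,g_j)+O(r_H)\ .\tag{9}$$

► **Estimators.** By (7) and Lemma 1, $N_k^H=Z_k^H(T^H,1)=H\rho_k+O(\sqrt{H\log H})$. If $\langle\eta_k,f\rangle=0$, then $Z_k^H(\cdot,f)=\widetilde Z_k^H(\cdot,f)$. Applying (8) to $f=g_k-p_k$ gives

$$\frac{\langle\eta_k^H,g_k\rangle}{p_k}=1+\frac{Z_k^H(T^H,g_k-p_k)}{p_kN_k^H}=1+\frac{L_k(H,g_k-p_k)+O(r_H)}H\ .$$

Multiply over $k$, and apply (8) also to $f=g_n\bar\phi$. Up to $O(r_H)$, the left sides of (2) and (3) are then equal to

$$\sum_{k=0}^nL_k(H,g_k-p_k)\qquad\text{and}\qquad L_n(H,g_n\bar\phi)\ .\tag{10}$$

By Einmahl's theorem [10], a centered random walk in $\mathbb R^d$ with finite fourth moments can be coupled with a Brownian motion of the same covariance, with error $o(H^{1/4})$ at time $H$ almost surely. Apply this jointly to the walks in (9) and (10). This proves (2) and (3), and gives

$$T_j^H-1=\frac{B_j(H)+O(r_H)}H\ .\tag{11}$$

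To compute the variance of $\sum_kL_k(1,f_k)$, set $F_n=f_n$ and $F_k=f_k+\rho_{k+1}g_kQ_{k+1}F_{k+1}$. The sequence $\sum_{j<k}Z_j^1(\mathbf 1,f_j)+Z_k^1(\mathbf 1,F_k)$ is a martingale in $k$, whose increments are conditionally centered compound Poisson variables. By (5), the variance is $\sum_k\rho_k\langle\eta_k,F_k^2\rangle$. For the two walks in (10), backward induction gives

$$F_k=p_k\Big(\frac{g_kR_{k+1:n}1}{\langle\eta_k,g_kR_{k+1:n}1\rangle}-1\Big)\qquad\text{and}\qquad F_k=p_k\,\frac{g_kR_{k+1:n}\bar\phi}{\langle\eta_k,g_kR_{k+1:n}1\rangle}\ ,$$

hence the variances $V_n$ and $v_n(\phi)$. For the walk in (9), $F_j=-g_j$ and $F_{j-1}=-\rho_jg_{j-1}(\widehat g_j-p_j)$, hence the variance $\sigma_j^2$.

► **Waste.** The sets $I_0^h$ increase with $h$, so $W_0^H=0$. Fix $k\ge1$. The sequence $\theta_h=hT_0^h$ is nondecreasing, and $\theta_h=h+O(\sqrt{h\log h})$. For $1\le a\le H$, put

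$$\overline T_j(a)=\max_{a\le h\le H}T_j^h\ ,\qquad\underline T_j(a)=\min_{a\le h\le H}T_j^h\ ,\qquad\Delta(a)=\sum_{j=1}^k\big(\overline T_j(a)-T_j^H\big)\ .$$

The function $\Delta$ is nonnegative and nonincreasing. By (7), $\Delta(a)=O(\sqrt{\log(a+1)/a})$, uniformly in $H$.

For $a<b\le\min(2a,H)$, let $W(a,b)$ count the wasted particles of generation $k$ with $\theta_a<u_0\le\theta_b$. Their roots are absent from the runs at levels $h\le a$. Hence their coordinates $(u_1,\dots,u_k)$ lie in

$$\prod_{j=1}^k[0,\overline T_j(a)]\ \setminus\ \prod_{j=1}^k[0,T_j^H]\ .$$

Conversely, suppose that $\theta_a<u_0\le\theta_b$ and that, for some $j\in\{1,\dots,k\}$,

$$T_j^H<u_j\le\overline T_j(b)\qquad\text{and}\qquad u_l\le\underline T_l(b)\quad\text{for }l\notin\{0,j\}\ .$$

Then the particle is wasted. Indeed it is absent at level $H$, and present at a level where $\overline T_j(b)$ is attained. These $k$ regions are disjoint.

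Both the outer and the inner region are disjoint unions of $k$ boxes. Each box has a side of length $O(\sqrt{\log b/b})$ in some direction $j\ge1$. By inclusion–exclusion, its content is a signed sum of $2^k$ differences of $Z_k^b(\cdot,1)$ across that side. Lemma 1, applied at level $b$, shows that the content is $\rho_k$ times the volume, up to $O(r_b)$. By (7), the two total volumes are $(b-a)\Delta(a)$ and $(b-a)\Delta(b)$, up to $O(\log b)$. So for all $a$ beyond a random integer $a_0$, and uniformly in $H$,

$$\rho_k(b-a)\Delta(b)-O(r_b)\le W(a,b)\le\rho_k(b-a)\Delta(a)+O(r_b)\ .\tag{12}$$

Only finitely many particles with $u_0\le\theta_{a_0}$ are ever used, since $\sup_h|T^h|<\infty$. Sum (12) along the grid $a_{i+1}=\min(H,\lceil(1+H^{-1/8})a_i\rceil)$, which has $O(H^{1/8}\log H)$ points. The two Riemann sums enclose $\sum_{a_0<a\le H}\Delta(a)$, and their difference is at most

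$$\sum_i(H^{-1/8}a_i+1)\big(\Delta(a_i)-\Delta(a_{i+1})\big)\le H^{-1/8}\sum_{a=1}^H\Delta(a)+\Delta(a_0)=O(H^{3/8}\sqrt{\log H})\ .$$

Therefore

$$W_k^H=\rho_k\sum_{a=1}^H\Delta(a)+O(H^{3/8}\log^2H)\ .$$

Finally insert (11). The oscillation of $B_j(y)/y$ over $[h,h+1]$ is $O(r_h/h)$, and $\int_0^1\sup_{y\ge x}|B_j(y)/y|\,dx<\infty$ by the law of the iterated logarithm. Hence $\sum_a\Delta(a)=\sum_{j=1}^k\mathcal J_H(B_j)+O(r_H)$, which proves (4). □

*Proof of Theorem 3.* Part (i) follows from (4) and the law of the iterated logarithm.

By Brownian scaling, the joint limit in (ii) consists of $\sum_k\rho_k\sum_{j\le k}\mathcal J_1(B_j)$, $B^\gamma(1)$ and $B^\mu(1)$. The first variable depends only on the bridges $B_j(y)-yB_j(1)$, which are independent of the whole Brownian vector at time $1$. By time inversion, $B_j(y)/y-B_j(1)$ is a Brownian motion evaluated at time $1/y-1$. Thus

$$\mathbb E\,\mathcal J_1(B_j)=\sigma_j\sqrt{2/\pi}\int_0^1\sqrt{(1-x)/x}\ dx=\sigma_j\sqrt{\pi/2}\ .$$

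For (iii), let $T'$ be $T^{H+1}$ with its first coordinate multiplied by $(H+1)/H$, so that $D_k^{H+1}=Z_k^H(T',g_k)$. Put $d=H|T'-T^H|$. By (1), $|D_k^{H+1}-D_k^H|\le2$. The map $t\mapsto(\Pi_0(t),\dots,\Pi_n(t))$ has a Lipschitz inverse near $\mathbf 1$. So Lemma 1 gives $d=O(\sqrt{d\log H}+\log H)$, that is, $d=O(\log H)$.

The two runs differ in generation $k$ by at most $Z_k^H(T^H\vee T',1)-Z_k^H(T^H\wedge T',1)$ particles. By Lemma 1 again, this is $O(\log H)$. □

*Proof of Corollary 1.* Let $Y_i$ be the sum of $g_k(\xi_v)-p_k$ over all generations $k$ and all particles of the $i$-th tree with $u_1,\dots,u_k\le1$. The $Y_i$ are i.i.d. Their compound Poisson sum is the first walk in (10), so $V_n=\rho_0\mathbb E[Y_1^2]$.

Let $m_i(x)$ count the particles of that tree with $u_1,\dots,u_k\le x$. For fixed $x\in(0,1)$ and all large $H$,

$$|Y_i^H-Y_i|\le m_i(1+x)-m_i(1-x)+x\,m_i(2)\qquad\text{for all }i\in I_0^H\ .$$

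The right sides are i.i.d., and tend to $0$ in $\mathbb L^2$ as $x\downarrow0$. Since $N_0^H/H\to\rho_0$, the strong law and Minkowski's inequality give $\widehat V^H\to V_n$ almost surely.

It follows that $\varepsilon^2H_\varepsilon\to z^2V_n$ almost surely, and the statement on the effort follows from Theorem 3(i). Moreover $\varepsilon\,[B^\gamma(H_\varepsilon)-B^\gamma(z^2V_n/\varepsilon^2)]\to0$ in probability. By (2), the relative error divided by $\varepsilon$ converges in distribution to $\mathcal N(0,z^{-2})$. □

## 6 Proof of Theorem 4

From now on constants are deterministic. They depend only on $\kappa$, and also on $\beta$ when (R) is used. Put $\pi_k^H=\rho_k\langle\mu_{k-1}^H,\widehat g_k\rangle$ and $\pi_0^H=1$. Under (M), $\pi_k^H\in[1/\kappa,\kappa]$.

**Lemma 2.** *Under (A) and (M), for all $H$, all $k\le n$ and all $x\in(0,1]$,*

$$\mathbb E|\pi_k^H-1|\le C/\sqrt H\ ,\qquad\mathbb P[\,|T_k^H-1|>x\,]\le Ce^{-cHx^2}\ ,$$

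$$H\rho_k/\kappa\le\mathbb E[N_k^H]\le\{\mathbb E|N_k^H|^2\}^{1/2}\le CH\rho_k\ .$$

The proof is given in Appendix B. The lemma concerns one level at a time, so it also holds for the split forest.

*Proof of Theorem 4.* Let $\epsilon_h=K_1\sqrt{\log((n+2)h)/h}$, which decreases for $h\ge2$. Call the level $h$ *bad* if $|T^h-\mathbf 1|>\epsilon_h$. By Lemma 2, $K_1$ can be chosen so that this has probability at most $Ch^{-6}$ whenever $\epsilon_h\le1$. Then choose $K$ so that $H_0\ge2$ and

$$\epsilon_{H_0}\le\frac1{2(n+1)}\quad\text{in case (i)},\qquad\epsilon_{H_0}\le\frac\beta{2\kappa^2}\quad\text{in case (ii)}.$$

Put $b_h=(h+1)(1+\epsilon_h)$, so that $0\le b_h-b_{h-1}\le2$ for $h>H_0$. For $l\ge0$, define the deterministic sets

$$\mathcal U_l=\bigcup_{h=H_0}^H[0,b_h]\times[0,1+\epsilon_h]^l\qquad\text{and}\qquad\mathcal B_l=[0,H(1-\epsilon_H)]\times[0,1-\epsilon_H]^l\subset\mathcal U_l\ .$$

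Slicing along the first coordinate gives

$$\operatorname{vol}(\mathcal U_l)\le b_H+l\,(1+\epsilon_{H_0})^l\Big[b_{H_0}\epsilon_{H_0}+2\sum_{h=H_0+1}^H\epsilon_h\Big]\ .$$

The bracket is at most $CH\epsilon_H$, and $\operatorname{vol}(\mathcal B_l)\ge H-(l+1)H\epsilon_H$. Hence

$$\operatorname{vol}(\mathcal U_l\setminus\mathcal B_l)\le C\,(l+1)(1+\epsilon_{H_0})^l\,H\epsilon_H\ .\tag{13}$$

A wasted particle belongs to a run at some level $h$, and not to the run at level $H$. Consider first those for which $h$ or $H$ is bad. By Lemma 2 and the Cauchy–Schwarz inequality, their expected number in generation $k$ is at most

$$\sum_{h=H_0}^HCh\rho_k\,(h^{-3}+H^{-3})\le C\rho_k\ .\tag{14}$$

► **Case (i).** Every other wasted particle has its coordinates in $\mathcal U_k\setminus\mathcal B_k$, and $(1+\epsilon_{H_0})^k\le2$. By (5), (13) and (14), the expected waste is at most $C\rho_k(k+1)H\epsilon_H$. The result follows, since $\mathbb E[N_k^H]\ge H\rho_k/\kappa$ and $\log((n+2)H)\le C\log H$.

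► **Case (ii).** Set $\alpha_0=1$, $\lambda_0=\eta_0$ and $D_{-1}^h=h$. A particle of generation $k$ that descends from the source of generation $j$ has coordinates $(u_j,\dots,u_k)$. It belongs to the run at level $h$ exactly when $u_j\le D_{j-1}^hT_j^h$ and $u_i\le T_i^h$ for $j<i\le k$. If it is wasted and is not counted in (14), then by (1) its coordinates lie in $\mathcal U_{k-j}\setminus\mathcal B_{k-j}$.

Let $R_i'(x,dx')=(1-\alpha_i)Q_i'(x,dx')g_i(x')$. The coordinates of these particles have intensity $\rho_k\,\omega_{j,k}\,du$, where $\omega_{k,k}=\alpha_k$ and

$$\omega_{j,k}=(1-\alpha_k)\,\frac{\alpha_j\langle\lambda_j,g_jR_{j+1}'\cdots R_{k-1}'1\rangle}{p_j\cdots p_{k-1}}\qquad\text{for }j<k\ .$$

For $j<i<k$, the function $\psi=R_{i+1:k-1}1$ varies on $A_i$ by a factor at most $\kappa$. Also $\widehat g_i\le\kappa p_i$ on $A_{i-1}$. On that set, (R) therefore gives

$$R_i'\psi=R_i\psi-\alpha_i\langle\lambda_i,g_i\psi\rangle\le(1-\beta\kappa^{-2})\,R_i\psi\ .$$

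Iterate this inequality, then use $\alpha_j\langle\lambda_j,g_j\rangle\le p_j$ and $R_{j+1:k-1}1\le\kappa\,p_{j+1}\cdots p_{k-1}$ on $A_j$. This yields

$$\omega_{j,k}\le\kappa\,(1-\beta\kappa^{-2})^{k-1-j}\ .$$

Since $(1-\beta\kappa^{-2})(1+\epsilon_{H_0})\le1-\beta\kappa^{-2}/2$, the bound (13) gives $\sum_j\omega_{j,k}\operatorname{vol}(\mathcal U_{k-j}\setminus\mathcal B_{k-j})\le CH\epsilon_H$. Together with (14) and Lemma 2, this proves (ii). □

## 7 Proof of Theorem 5

Fix $m\le n$, and let $\psi_k=R_{k+1:m}1$ for $k\le m$. This function varies on $A_k$ by a factor at most $\kappa$. In the run at level $H$, let $y_k$ be the share of the sum of $\psi_k$ over the survivors that is carried by the unmatched ones. Then $y_m=U_m/H$ and $U_k/H\le\kappa y_k$.

► **Losses persist.** By (c), every child of an unmatched parent is unmatched. Let $G_k$ be the number of unmatched survivors of generation $k$ whose parent is matched. Their contribution to $y_k$ lies between $G_k/(\kappa H)$ and $\kappa G_k/H$.

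By (b) and Example 1, the contribution of the children of unmatched parents is a ratio of two averages of $H$ conditionally i.i.d. terms. Since $R_k\psi_k=\psi_{k-1}$, the ratio of their conditional means is $y_{k-1}$. This contribution can thus be written as $y_{k-1}+\bar X/\bar Y$. Here $\bar X$ averages centered terms bounded by $\kappa$, and $\bar Y$ averages terms in $[1/\kappa,\kappa]$ with mean $1$. Then

$$|\mathbb E[\bar X/\bar Y]|=|\mathbb E[\bar X(1-\bar Y)/\bar Y]|\le\kappa^3/H\ ,$$

and so

$$\frac{\mathbb E[G_k]}{\kappa H}-\frac{\kappa^3}H\le\mathbb E[y_k]-\mathbb E[y_{k-1}]\le\frac{\kappa\,\mathbb E[G_k]}H+\frac{\kappa^3}H\ .\tag{15}$$

► **New losses.** Let $M$ and $M'$ be the numbers of survivors of generation $k$ with a matched parent, at levels $H$ and $2H$. By (c), $G_k\ge(M-M')^+$. For the forest there is equality, because the two sets are initial segments of the same list.

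Given $\mathcal G_{k-1}$, the variables $M$ and $M'$ are binomial, with parameters $(H,a)$ and $(2H,a')$. Both $Ha\,\pi_k^H$ and $2Ha'\,\pi_k^{2H}$ equal the sum of $\rho_k\widehat g_k$ over the matched survivors of generation $k-1$. By Lemma 2,

$$\mathbb E|Ha-2Ha'|\le\kappa H\,\mathbb E|\pi_k^H-\pi_k^{2H}|\le C_1\sqrt H\ .\tag{16}$$

For the forest, it follows that $\mathbb E[G_k]\le C\sqrt H$. Since $y_0=0$ in that case, (15) gives $\mathbb E[U_m]\le Cm\sqrt H$. As $U_m\le H$, the upper bound is proved.

► **Lower bound.** We have $1-a\le\kappa U_{k-1}/H\le\kappa^2y_{k-1}$. By (16) and Markov's inequality, the $\mathcal G_{k-1}$-measurable event

$$\Gamma=\{\,|Ha-2Ha'|\le4C_1\sqrt H\,,\ a\ge1/2\,\}$$

has probability at least $3/4-2\kappa^2\mathbb E[y_{k-1}]$. On $\Gamma$, and for large $H$, we have $a'\in[1/8,3/4]$. The Berry–Esseen theorem then gives

$$\mathbb P[M'\le Ha-\sqrt H\mid\mathcal G_{k-1}]\ge c_1>0\ .$$

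Now $(M-M')^+\ge(Ha-M')^+-(Ha-M)^+$, and the conditional variance of $M$ is at most $H(1-a)$. Hence

$$\mathbb E[G_k]\ge\sqrt H\,\Big[c_1\big(\tfrac34-2\kappa^2\mathbb E[y_{k-1}]\big)-\kappa\sqrt{\mathbb E[y_{k-1}]}\,\Big]\ .$$

Insert this into (15). There are $c_2,c_3>0$ such that, for $H\ge K$:

- if $\mathbb E[y_{k-1}]\le c_2$, then $\mathbb E[y_k]\ge\mathbb E[y_{k-1}]+c_3/\sqrt H$;
- otherwise, $\mathbb E[y_k]\ge c_2-\kappa^3/H\ge c_2/2$.

By induction, $\mathbb E[y_k]\ge\min(c_2/2,\,c_3k/\sqrt H)$. Taking $k=m$ completes the proof. □

## A Proof of Lemma 1

By linearity, assume that $0\le f\le1$. Let $t\le t'$ coordinatewise, and put $\Lambda=Z_k^H(t',f)-Z_k^H(t,f)$. Let $X_i\ge0$ be the contribution of the $i$-th tree to $\Lambda$. Let $X_i^*\ge X_i$ count the particles of generation $k$ in that tree with $u_1,\dots,u_k\le2$.

The trees form a marked Poisson process. For $|\lambda|\le1$, the exponential formula gives

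$$\log\mathbb E\,e^{\lambda(\Lambda-\mathbb E\Lambda)}=\mathbb E\sum_i(e^{\lambda X_i}-1-\lambda X_i)\le\lambda^2\,\mathbb E\sum_iX_i\,e^{2X_i^*}\le\lambda^2\,\mathbb E\sum_ve^{2X_{v_0}^*}\ ,$$

where $v$ ranges over the particles of generation $k$ that lie between the two boxes.

Apply the Mecke formula [12] along the ancestral line of $v$. Given that line, the other children of $v_0,\dots,v_{k-1}$, and their descendants, keep their original laws. So $X_{v_0}^*-1$ is stochastically dominated by a sum of $k$ independent generation sizes, of depth at most $n$, of a Galton–Watson process with Poisson offspring of mean $2\max_j\rho_j$. These have exponential moments of all orders. By (5), the last expectation is thus at most $w=C'H|t-t'|$, where $C'$ depends only on the model.

The Chernoff bound with $\lambda=\pm\min(1,\sqrt{y/w})$ yields

$$\mathbb P[\,|\Lambda-\mathbb E\Lambda|\ge2\sqrt{wy}+2y\,]\le2e^{-y}\ .$$

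An arbitrary pair $t,t'$ is handled by passing through $t\wedge t'$. Take $y=(2n+4)\log H$. The grid of mesh $1/H$ in $[0,2]^{n+1}$ has $(2H+1)^{2n+2}$ pairs of points, so the Borel–Cantelli lemma proves the estimate on the grid.

Any other $t$ lies between grid points $t^-\le t\le t^+$ with $|t^+-t^-|\le1/H$. Between these, $Z_k^H(\cdot,f)$ is monotone and increases by $O(\log H)$, while its mean increases by $O(1)$. This extends the estimate to all $t,t'$. □

## B Proof of Lemma 2

We use the standard telescoping decomposition [8, Section 7.4]. Let $\bar\mu_j$ be the normalization of $\mu_{j-1}^HR_j$, with $\bar\mu_0=\mu_0$.

Condition on $\mathcal F_{j-1}$, and let $\phi$ have oscillation at most $1$ on $A_j$. The variables $X_i=g_j(\xi^i)(\phi(\xi^i)-\langle\bar\mu_j,\phi\rangle)$, attached to the successive draws of generation $j$, are i.i.d. and centered. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, the process $\exp(\lambda\sum X_i-\lambda^2\sum X_i^2)$ is a supermartingale for $|\lambda|\le1/2$. At the stopping time, $\sum X_i^2\le D_j^H\le2H$ and $\langle\mu_j^H-\bar\mu_j,\phi\rangle=\sum X_i/D_j^H$. Taking $\lambda=\pm x/4$ gives

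$$\mathbb P[\,|\langle\mu_j^H-\bar\mu_j,\phi\rangle|>x\mid\mathcal F_{j-1}]\le2e^{-Hx^2/8}\tag{17}$$

for $x\le1$. For $x>1$ the probability is zero.

For $j\le k$, put $\psi_j=R_{j+1:k}1$ and $P_j\phi=R_{j+1:k}\phi/\psi_j$. Then

$$\langle\mu_k^H-\mu_k,\phi\rangle=\sum_{j=0}^k\frac{\langle\mu_j^H-\bar\mu_j,\ \psi_j(P_j\phi-m_j)\rangle}{\langle\mu_j^H,\psi_j\rangle}\ ,\qquad m_j=\frac{\langle\bar\mu_j,\psi_jP_j\phi\rangle}{\langle\bar\mu_j,\psi_j\rangle}\ .$$

Under (M), $\psi_j$ varies on $A_j$ by a factor at most $\kappa$. The operator $P_j$ is a product of $k-j$ Markov kernels, each with rows within a factor $\kappa^2$ of one another. It therefore contracts oscillations by $(1-\kappa^{-2})^{k-j}$.

By (17), the $j$-th term has sub-Gaussian norm at most $C(1-\kappa^{-2})^{k-j}\operatorname{osc}(\phi)/\sqrt H$. Sum over $j$, and apply the result in generation $k-1$ to $\phi=\rho_k\widehat g_k$. This gives

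$$\mathbb P[\,|\pi_k^H-1|>x\,]\le2e^{-cHx^2}\qquad\text{for all }x>0\ ,\tag{18}$$

which implies the first estimate.

Given $\mathcal F_{k-1}$, let $\Sigma(t)$ be the total weight of the children of $I_{k-1}^H$ with $u_k\le t$, or with $u_0\le Ht$ if $k=0$. It is compound Poisson, with jumps in $[0,1]$ and mean $m(t)=tD_{k-1}^H\pi_k^H$, where $D_{-1}^H=H$. Bernstein's inequality gives

$$\mathbb P[\,|\Sigma(t)-m(t)|\ge y\mid\mathcal F_{k-1}]\le2\exp\Big(-\frac{y^2}{2m(t)+y}\Big)\ .$$

If $8/H\le x\le1$ and $|\pi_k^H-1|\le x/4$, then $m(1-x)\le H(1-x/2)$ and $H(1+x/2)\le m(1+x)\le5H$. Since $T_k^H$ is the time at which $\Sigma$ reaches $H$, the second estimate follows from (18) and the choice $y=Hx/2$. For $x<8/H$ it holds after enlarging $C$.

Finally, each draw of generation $k$ has conditional mean weight $q=p_k\pi_k^H\in[p_k/\kappa,\kappa p_k]$, and conditional variance at most $q$. Conditionally on $\mathcal F_{k-1}$, Wald's identities give $q\,\mathbb E[N_k^H]=\mathbb E[D_k^H]$ and $\mathbb E|D_k^H-qN_k^H|^2\le\mathbb E[D_k^H]$. The bounds on $N_k^H$ now follow from (1). □
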